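# Self-informative limits of a fixed prior in indirect Gaussian sequence space models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 The model and notations

Let $\Theta$ be the space of square summable real sequences, with norm $\|\cdot\|$. Let $\Theta_m$ be the subspace of sequences which vanish after the index $m$, and $\Theta_{\rm fin}:=\bigcup_m\Theta_m$. For a known, positive, non-increasing sequence $\lambda$ and an unknown $\theta^\circ\in\Theta$, the data are

$$Y_j=\lambda_j\theta^\circ_j+\xi_j/\sqrt n,\qquad j\in\mathbb N^\star,$$

where the $\xi_j$ are independent standard normal variables. Their law is $\mathbb P^n_{\theta^\circ}$. Sequences are multiplied entry by entry. We put

$$\ell_y(\theta):=\sum_j\lambda_j\theta_jy_j-\tfrac12\|\lambda\theta\|^2,$$

with value $-\infty$ if the series diverges, and write $\ell:=\ell_Y$.

The log-density of $\mathbb P^n_\theta$ with respect to $\mathbb P^n_0$ is $n\ell(\theta)$. Hence, for a given $n$, the words "almost surely" and "in probability" do not depend on $\theta^\circ$. Laws with different values of $n$ are mutually singular.

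### 1.2 Iterated posteriors

For a prior $\Pi$ on $\Theta$ and a real $t>0$, let $\Pi_t(d\theta|y)\propto e^{t\ell_y(\theta)}\,\Pi(d\theta)$. Applying Bayes' rule $\eta$ times to the same data gives $\Pi_{\eta n}(\cdot|Y)$.

**DEFINITION 1.1** A prior is *convergent on* $\mathcal N\subset\mathbb N^\star$ if there is a Borel set $\mathcal Y$, with $\mathbb P_0^n(\mathcal Y)=1$ for all $n\in\mathcal N$, such that for every $y\in\mathcal Y$:

- the normalising constants of $\Pi_t(\cdot|y)$ are positive and finite;
- as $t\to\infty$, $\Pi_t(\cdot|y)$ converges weakly on $(\Theta,\|\cdot\|)$ to a probability $\Pi_\infty(\cdot|y)$.

This probability is the *self-informative Bayes carrier*, and its mean $\widehat\theta(y)$ is the *self-informative limit*. When $\mathcal N$ is not mentioned, it is $\mathbb N^\star$.

### 1.3 Rates and assumption

**DEFINITION 1.2** We set $\Lambda_j:=\lambda_j^{-2}$ and

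$$V_m:=\sum_{j\le m}\Lambda_j,\qquad \mathfrak b_m:=\sum_{j>m}(\theta_j^\circ)^2,$$
$$\mathcal O_n(\theta^\circ):=\min_{m\ge1}\Big[\mathfrak b_m+\frac{V_m}n\Big],\qquad \mathcal R_n(\theta^\circ):=\mathbb E^n_{\theta^\circ}\|\widehat\theta-\theta^\circ\|^2 .$$

Thus $\mathcal O_n$ is the risk of the best projection estimator. The following condition is needed for the risk bounds, but not in SECTION 3.

**ASSUMPTION 1.1** For some $a\ge0$ and $c\ge1$, we have $c^{-1}j^{-a}\le\lambda_j\le cj^{-a}$ for all $j$.

It implies $\Lambda_m/V_m=O(1/m)$. Under it, the operator is Hilbert–Schmidt, that is $\sum_j\lambda_j^2<\infty$, exactly when $a>1/2$.

### 1.4 Main results

JOHANNES AND LOIZEAU obtain an adaptive model selection estimator by letting $\eta\to\infty$. However, their prior on the dimension contains the factor $e^{-3\eta m/2}$, so it changes as the iteration proceeds. They acknowledge that this strains the reading of $\eta$ as a number of iterations. Their prior also depends on $n$.

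We ask what happens when the prior is chosen once. *Which estimators can be reached by iterating Bayes' rule, and can they be adaptive?*

In finite dimension, iteration leads to the maximum likelihood estimator over the support of the prior (HWANG (1980)). This is the basis of data cloning (LELE ET AL. (2007)), and BUNKE AND JOHANNES (2005) relate self-informative limits to generalised maximum likelihood. One would therefore expect no penalty to survive. We show that this depends on the operator.

1. **All limits are characterised** (THEOREM 3.1). For a Hilbert–Schmidt operator they are the maximum likelihood estimators over closed sets. For every other operator they are the limits of penalised likelihood estimators whose penalty is proportional to $1/\sqrt n$ and otherwise arbitrary.
2. **Adaptation is possible if and only if $a\le1/2$** (THEOREMS 4.1 and 4.2). In that range, one prior gives the oracle rate for every $\theta^\circ$ and every $n$. For $a>1/2$, every self-informative limit is inconsistent on an open dense set.
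3. **For $a\le 1/2$, the best oracle constant over all priors is exactly 2**, and it is attained (THEOREM 4.1).

The adaptation results of JOHANNES ET AL. (2016), KNAPIK ET AL. (2016) and GAO AND ZHOU (2016) concern $\eta=1$, where no threshold in $a$ appears. Among unrestricted estimators, oracle inequalities with leading constant tending to one are available (CAVALIER ET AL. (2002)). To our knowledge the three results above are new. Proofs are in the appendices.

## 2 Frequentist estimators

### 2.1 Model selection

Let $\overline\theta^m:=(\mathbb 1_{j\le m}Y_j/\lambda_j)_j$ and $G_n:=\max\{m\le n:\Lambda_m\le n\Lambda_1\}$. The estimator of JOHANNES AND LOIZEAU is $\overline\theta^{\widehat m}$, where $\widehat m$ minimises $3m/n-\sum_{j\le m}Y_j^2$ over $1\le m\le G_n$. Its penalty is proportional to the variance of the noise.

### 2.2 Penalties proportional to the standard deviation

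**DEFINITION 2.1** A *penalised rule* consists of a finite set $F\subset\Theta_{\rm fin}$ and a function $\mathrm{pen}:F\to\mathbb R$, both independent of $n$. At level $n$ it returns

$$\widetilde\theta^{\,n}:=\arg\max_{u\in F}\big\{\ell(u)-\mathrm{pen}(u)/\sqrt n\big\}.$$

The maximiser is almost surely unique, because $\ell(u)-\ell(u')$ is a non-degenerate normal variable for $u\ne u'$.

### 2.3 Block soft thresholding

We partition $\mathbb N^\star$ into the finite intervals

$$J_k:=\big\{j:\sqrt{k-1}\le\log(j\Lambda_j/\Lambda_1)<\sqrt k\big\},\qquad k\ge1,$$

ignoring the empty ones. Write $\|\cdot\|_{J_k}$ for the Euclidean norm of the entries in $J_k$. With $\kappa_k:=\sqrt{|J_k|}+\sqrt{2k}$, define

$$\check\theta^n_j:=\Big(1-\frac{\kappa_k}{\sqrt n\,\|Y\|_{J_k}}\Big)_+\frac{Y_j}{\lambda_j},\qquad j\in J_k .$$

This is a group lasso (YUAN AND LIN (2006)), with slowly growing blocks in the manner of CAVALIER AND TSYBAKOV (2002). It is known that soft thresholding of long blocks loses a factor two (DONOHO ET AL. (2013)). We need this fact in the following form.

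**PROPOSITION 2.1** Under ASSUMPTION 1.1, $\check\theta^n\in\Theta_{\rm fin}$ almost surely. For every $\varepsilon>0$ there is $C_\varepsilon=C_\varepsilon(\lambda)$ such that, for all $n$ and $\theta^\circ$,

$$\mathbb E^n_{\theta^\circ}\|\check\theta^n-\theta^\circ\|^2\le(1+\varepsilon)\min_{m\ge1}\Big[\mathfrak b_m+\frac{2V_m}n\Big]+\frac{C_\varepsilon}n .$$

## 3 Iteration of a fixed prior

### 3.1 Monotonicity

Our lower bound rests on a version of cyclical monotonicity (ROCKAFELLAR (1966)) in which the noise level varies along the cycle.

**LEMMA 3.1** Let $\Pi$ and $\mathcal Y$ be as in DEFINITION 1.1, and let $\xi$ be any real sequence. Let $(g_1,k_1),\dots,(g_N,k_N)\in\Theta\times(0,\infty)$ be such that every $y^i:=g_i+\xi/k_i$ belongs to $\mathcal Y$. Put $f_i(\theta):=\frac{k_i}2\|\lambda\theta-g_i\|^2$ and $f_{N+1}:=f_1$. Then, for any points $\theta^i$ in the supports of $\Pi_\infty(\cdot|y^i)$,

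$$\sum_{i=1}^N(f_{i+1}-f_i)(\theta^i)\ge0 .$$

**PROPOSITION 3.1** If $\Pi$ is convergent on $\mathcal N$, then $\Pi_\infty(\cdot|Y)$ is almost surely a Dirac mass, for every $n\in\mathcal N$.

The limit $\widehat\theta$ is therefore well defined, and contraction of the carrier is the same as convergence of $\widehat\theta$.

### 3.2 Characterisation of the limits

We call a family of $\Theta$-valued estimators $(\widehat\theta^n)_{n\in\mathcal N}$ *attainable* if some prior, convergent on $\mathcal N$, satisfies $\widehat\theta(Y)=\widehat\theta^n$ almost surely for every $n\in\mathcal N$.

**THEOREM 3.1**

(i) If $\sum_j\lambda_j^2<\infty$, a family is attainable if and only if there is a closed set $S\subset\Theta$ such that, for every $n\in\mathcal N$, $\widehat\theta^n$ almost surely maximises $\ell$ over $S$.

(ii) If $\sum_j\lambda_j^2=\infty$, a family is attainable if and only if there is a sequence of penalised rules whose outputs converge in probability to $\widehat\theta^n$, for every $n\in\mathcal N$.

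In both cases the prior may be chosen discrete and such that $\int\|\theta-\widehat\theta^n\|^2\,\Pi_t(d\theta|Y)\to0$ almost surely. In particular, the posterior means converge as well.

The reason for (ii) is the following. When $\sum_j\lambda_j^2=\infty$, a perturbation of arbitrarily small norm, spread over many coordinates, can fit enough noise to raise $\ell$ by any prescribed multiple of $1/\sqrt n$. Allowing larger perturbations around some candidates than around others has the effect of a penalty. This is akin to the deterministic oscillation of a discontinuous Gaussian process (ITÔ AND NISIO (1968)).

### 3.3 Model selection

We can now say exactly when the dependence of the prior on $\eta$ in JOHANNES AND LOIZEAU can be removed without changing their estimator.

**COROLLARY 3.1** Let $\mathcal N$ be non-empty, with $G_n\ge2$ for all $n\in\mathcal N$. The family $(\overline\theta^{\widehat m})_{n\in\mathcal N}$ is attainable if and only if $\sum_j\lambda_j^2=\infty$ and $\mathcal N$ has a single element.

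## 4 Optimality

### 4.1 Oracle optimality

**THEOREM 4.1** Suppose that ASSUMPTION 1.1 holds with $a\le1/2$.

(i) There is a convergent prior, depending only on $\lambda$, whose self-informative limit is $\check\theta^n$ for every $n$. It satisfies $\mathcal R_n(\theta^\circ)\le C(\lambda)\,\mathcal O_n(\theta^\circ)$ for all $n$ and $\theta^\circ$, and $\limsup_n\mathcal R_n(\theta^\circ)/\mathcal O_n(\theta^\circ)\le2$ for all $\theta^\circ\notin\Theta_{\rm fin}$.

(ii) For every convergent prior, $\limsup_n\mathcal R_n(\theta^\circ)/\mathcal O_n(\theta^\circ)\ge2$ for all $\theta^\circ$ outside a meagre subset of $\Theta$.

Since $\Theta_{\rm fin}$ is meagre, it follows that

$$\min_{\Pi\ \text{convergent}}\ \sup_{\theta^\circ\notin\Theta_{\rm fin}}\ \limsup_{n\to\infty}\frac{\mathcal R_n(\theta^\circ)}{\mathcal O_n(\theta^\circ)}=2 .$$

Under a flat prior on $\Theta_m$, a draw from the $\eta$-th posterior has risk $\mathfrak b_m+(1+1/\eta)V_m/n$. So iteration removes the factor two when $m$ is given. Part (ii) shows that a factor two remains when a fixed prior has to find $m$.

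Lower bounds for convex penalties are given by BELLEC (2017) and CELENTANO AND MONTANARI (2022). By THEOREM 3.1, part (ii) covers all limits of penalised rules, convex or not.

### 4.2 Minimax optimality

For $\beta,r>0$ and $\mathfrak a_j:=j^{-2\beta}$, let $\|\theta\|_{\mathfrak a}^2:=\sum_j\theta_j^2/\mathfrak a_j$ and $\Theta_{\mathfrak a}(r):=\{\theta:\|\theta\|_{\mathfrak a}\le r\}$. The minimax rate on this ellipsoid is $\Psi_n^\star:=n^{-2\beta/(2\beta+2a+1)}$.

Since $\mathcal O_n=O(\Psi^\star_n)$ uniformly on the ellipsoid, the limit in THEOREM 4.1(i) attains this rate for all $\beta$ and $r$ at once. For $a>1/2$, in contrast, mere consistency on an ellipsoid prevents any gain from additional smoothness.

**THEOREM 4.2** Suppose that ASSUMPTION 1.1 holds with $a>1/2$.

(i) For every convergent prior there is an open dense set of $\theta^\circ$ for which $\|\widehat\theta-\theta^\circ\|\ge d(\theta^\circ)>0$ almost surely, for all $n$.

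(ii) If the limit of a convergent prior is consistent at every point of $\Theta_{\mathfrak a}(r)$, then for every $\theta^\circ$ with $\|\theta^\circ\|_{\mathfrak a}<r$, including $\theta^\circ=0$, there is $c^\circ>0$ such that
$$\lim_{n\to\infty}\mathbb P^n_{\theta^\circ}\big(\|\widehat\theta-\theta^\circ\|^2\ge c^\circ\Psi_n^\star\big)=1 .$$

(iii) For given $\beta$ and $r$, some convergent prior has $\|\widehat\theta-\theta^\circ\|^2=O_{\mathbb P}(\Psi_n^\star)$ uniformly on $\Theta_{\mathfrak a}(r)$.

**REMARK 4.1** The threshold $a=1/2$ comes from requiring the posteriors to converge in the norm of the loss. If DEFINITION 1.1 is weakened to the norm $\|\lambda\,\cdot\|$, THEOREM 4.1 holds for every $a$. For (i), apply the construction to $\lambda\theta$ in the direct model and divide its finitely supported atoms by $\lambda$. The proof of (ii) is unchanged.

Our priors are existence constructions, and we make no claim about their posteriors for small $\eta$.

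## A Proof of PROPOSITION 2.1

Gaussian concentration gives $\mathbb P(\|\xi\|_{J_k}>\kappa_k+u)\le e^{-k-u^2/2}$ for $u\ge0$. By Borel–Cantelli, only finitely many blocks are kept under $\mathbb P_0^n$, and hence under every $\mathbb P^n_{\theta^\circ}$. Moreover $\mathbb E(\|\xi\|_{J_k}-\kappa_k)_+^2\le2e^{-k}$.

Restrict all vectors to $J_k$. Put $\mu:=\sqrt n\lambda\theta^\circ$, and let $Q$ be the projection on the centred ball of radius $\kappa_k$. Then $\sqrt n\lambda(\check\theta^n-\theta^\circ)=\xi-Q(\mu+\xi)$. Since $Q$ is monotone,

$$\mathbb E\langle\xi,Q(\mu+\xi)\rangle=\mathbb E\langle\xi,Q(\mu+\xi)-Q(\mu)\rangle\ge0 .$$

As $Q$ is also 1-Lipschitz, we obtain

$$\mathbb E\|\xi-Q(\mu+\xi)\|^2\le|J_k|+\kappa_k^2,\qquad\|\xi-Q(\mu+\xi)\|\le\|\mu\|+(\|\xi\|-\kappa_k)_+ .\tag{A.1}$$

Within $J_k$, both $j$ and $\Lambda_j$ vary by a factor at most $\gamma_k:=e^{\sqrt k-\sqrt{k-1}}$, which decreases to 1. Also $\Lambda_k^+:=\max_{j\in J_k}\Lambda_j\le\Lambda_1e^{\sqrt k}$.

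Let $k(m)$ be the index of the block containing $m$. Use the first bound of (A.1) for $k\le k(m)$ and the second for $k>k(m)$. For any $\delta>0$, the risk is at most

$$\frac{U_m}n+(1+\delta)\gamma_{k(m)}\mathfrak b_m+\Big(1+\frac1\delta\Big)\frac{2\Lambda_1}n\sum_ke^{\sqrt k-k},\qquad U_m:=\sum_{k\le k(m)}\Lambda_k^+\big(|J_k|+\kappa_k^2\big).$$

Let $m'$ be the last index of $J_{k(m)}$. Then $V_{m'}-V_m\le(\gamma_{k(m)}-1)\gamma_{k(m)}m\Lambda_m=o(V_m)$, so

$$\sum_{k\le k(m)}\Lambda^+_k|J_k|\le\sum_{j\le m'}\gamma_{k(j)}\Lambda_j=(1+o(1))V_m .$$

Since $k(m)=O(\log^2m)$, we also have $\sum_{k\le k(m)}2k\Lambda_k^+=O(\Lambda_m\log^4m)=o(V_m)$. The Cauchy–Schwarz inequality now gives $U_m\le(2+o(1))V_m$.

With $\delta=\varepsilon/2$, this proves the bound for all $m$ larger than some $m_\varepsilon$. For smaller $m$, use the bound at $m_\varepsilon+1$ and enlarge $C_\varepsilon$. ∎

## B Proofs for SECTION 3.1

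### B.1 Proof of LEMMA 3.1

Let $W(\theta):=\sum_j\lambda_j\theta_j\xi_j$, with value $-\infty$ if the series diverges. Then $k_i\ell_{y^i}=W-f_i+\frac{k_i}2\|g_i\|^2$. So $Z_i(x):=\int e^{x(W-f_i)}d\Pi$ is positive and finite for $x>0$.

Fix $\varepsilon>0$, and let $U_i$ be the open set on which $f_{i+1}-f_i<(f_{i+1}-f_i)(\theta^i)+\varepsilon$. We have

$$\frac{Z_{i+1}(x)}{Z_i(x)}=\int e^{-x(f_{i+1}-f_i)}\,d\Pi_{xk_i}(\cdot|y^i)\ \ge\ e^{-x[(f_{i+1}-f_i)(\theta^i)+\varepsilon]}\;\Pi_{xk_i}(U_i|y^i).$$

By the portmanteau theorem, $\liminf_{x\to\infty}\Pi_{xk_i}(U_i|y^i)\ge\Pi_\infty(U_i|y^i)>0$. The product over $i$ of the left-hand sides is 1. Take logarithms, divide by $x$, and let $x\to\infty$ and then $\varepsilon\to0$. ∎

### B.2 Proof of PROPOSITION 3.1

Let $e_j$ be the $j$-th unit vector, and suppose that $y$ and $y+se_j$ lie in $\mathcal Y$, with $s>0$. LEMMA 3.1, with $\xi=y$ and the pairs $(0,1)$ and $(se_j,1)$, gives $\theta^1_j\le\theta^2_j$ for all points of the two supports.

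Hence, along a line parallel to $e_j$, the intervals spanned by the $j$-th coordinates of the supports have disjoint interiors. All but countably many of them are single points. By Fubini's theorem the $j$-th marginal of the carrier is almost surely degenerate, and this holds for every $j$. ∎

## C Proof of THEOREM 3.1

Throughout, $n$ ranges over $\mathcal N$. If a sequence converges in probability for each $n$, a diagonal subsequence converges almost surely for each $n$. We pass to such subsequences without further mention.

### C.1 Construction of a prior

**LEMMA C.1** Let $S_1,S_2,\dots$ be finite non-empty subsets of $\Theta$. Let $\theta^{(l)}$ be the almost surely unique maximiser of $\ell$ on $S_l$, and $L_l:=\ell(\theta^{(l)})$. Suppose that, for each $n$, almost surely,

(a) $\theta^{(l)}\to\widehat\theta^n$;

(b) $\ell(\theta)<\sup_lL_l$ for every $\theta\in\bigcup_lS_l$ other than $\widehat\theta^n$.

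Then some prior on $\bigcup_lS_l$ is convergent on $\mathcal N$ and satisfies $\int\|\theta-\widehat\theta^n\|^2\,\Pi_t(d\theta|Y)\to0$ almost surely, for each $n$.

*Proof.* Put $\varepsilon_l:=2^{-l}/(1+\max_{S_l}\|\theta\|^2)$ and $p_1:=1$. For $l\ge2$, first choose $t_l\ge l$ large, and then $p_l\in(0,2^{-l}/|S_l|]$ small, so that for every $n\le l$, with $\mathbb P_0^n$-probability at least $1-2^{-l}$,

$$\sum_{\theta\in S_l\setminus\{\theta^{(l)}\}}e^{t_l(\ell(\theta)-L_l)}\le\varepsilon_l,\qquad p_l|S_l|\,e^{t_l|L_l-L_1|}\le\varepsilon_l .\tag{C.1}$$

Let $\Pi\propto\sum_lp_l\sum_{\theta\in S_l}\delta_\theta$, and regard its atoms as labelled by their level $l$.

Fix $n$. Almost surely (C.1) holds for all $l$ larger than some $l_0$. The sum $\sum_lp_l\sum_{S_l}e^{t\ell}$ is then finite for every $t$, by the second inequality. It is at least $e^{tL_1}$ and at least $p_le^{tL_l}$.

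For $l>l_0$, the atoms of level $l$ other than $\theta^{(l)}$ therefore have total posterior mass at most $\varepsilon_l$, *for every $t$*. This follows from the first inequality when $t\ge t_l$, and from the second when $t\le t_l$.

By (b), the mass of each fixed atom different from $\widehat\theta^n$ tends to zero. Consequently, for any $l_1\ge l_0$,

$$\limsup_{t\to\infty}\int\|\theta-\widehat\theta^n\|^2\,\Pi_t(d\theta|Y)\le\sup_{l>l_1}\|\theta^{(l)}-\widehat\theta^n\|^2+2\big(1+\|\widehat\theta^n\|^2\big)2^{-l_1}.$$

Let $l_1\to\infty$ and use (a). ∎

### C.2 Proof of (i)

Here $\lambda Y\in\Theta$ almost surely, so $\ell$ is continuous on $\Theta$.

*Necessity.* Let $S$ be the support of $\Pi$. For $s<s'<\sup_S\ell$,

$$\Pi_t(\ell<s\,|\,Y)\le e^{-t(s'-s)}/\Pi(\ell>s')\longrightarrow0 .$$

The carrier thus gives mass 0 to the open set $\{\ell<s\}$ and mass 1 to the closed set $S$. By PROPOSITION 3.1, $\widehat\theta$ maximises $\ell$ over $S$.

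*Sufficiency.* The function $y\mapsto\sup_S\ell_y$ is almost surely finite and is convex in each $y_j$, so its partial derivatives exist almost surely. Any maximiser $\theta$ provides the subgradient $\lambda_j\theta_j$. Hence the maximiser is almost surely unique.

Choose a compact $K_l\subset S$ with $\mathbb P_0^n(\widehat\theta^n\in K_l)\ge1-1/l$ for $n\le l$. On this event, the maximisers over finite sets increasing to a dense subset of $K_l$ converge to $\widehat\theta^n$, by compactness, continuity and uniqueness. This gives finite sets $S_l\subset S$ satisfying (a). Then $L_l\to\ell(\widehat\theta^n)$, and uniqueness gives (b). ∎

### C.3 Proof of (ii): sufficiency

Fix a penalised rule $(F,\mathrm{pen})$ and a number $b\ge\max_F\mathrm{pen}$. Let $I$ be a finite set of indices beyond the supports of the elements of $F$. The number $A:=\sum_{j\in I}\lambda_j^2$ can be made arbitrarily large. Define

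$$v_\omega:=\frac{\sqrt{\pi/2}}{A}\sum_{j\in I}\omega_j\lambda_je_j,\qquad S:=\big\{u+(b-\mathrm{pen}(u))v_\omega:\ u\in F,\ \omega\in\{-1,1\}^I\big\}.$$

Then $\|v_\omega\|^2=\pi/(2A)$, and for each $u\in F$,

$$\max_\omega\ell\big(u+(b-\mathrm{pen}(u))v_\omega\big)=\ell(u)+(b-\mathrm{pen}(u))\,\widehat\sigma+O(1/A),\qquad\widehat\sigma:=\frac{\sqrt{\pi/2}}A\sum_{j\in I}\lambda_j^2|Y_j| .$$

Under $\mathbb P_0^n$, the variable $\widehat\sigma$ has mean $1/\sqrt n$ and variance at most $\pi\lambda_1^2/(2A)$. So, as $A\to\infty$ and for every $n$, the maximiser of $\ell$ on $S$ tends in probability to $\widetilde\theta^{\,n}$. The maximum tends in probability to $\max_F\{\ell-\mathrm{pen}/\sqrt n\}+b/\sqrt n$.

Apply this to the $l$-th rule of the given sequence, choosing first $b$ and then $A$ large enough for all $n\le l$. We obtain sets $S_l$ with $\theta^{(l)}\to\widehat\theta^n$ and $L_l\to\infty$. LEMMA C.1 concludes. ∎

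### C.4 Proof of (ii): necessity

We represent a posterior draw as a maximiser, using the Gumbel perturbation device (see PAPANDREOU AND YUILLE (2011)). Fix $l$. For $x>0$ and a prior $\mu$, let

$$H_x(\mu):=\sum_{n\le l}\mathbb E_0^n\int\big(1\wedge\|\theta-\widehat\theta^n\|\big)\,\mu_{x\sqrt n}(d\theta|Y).$$

By PROPOSITION 3.1 we can fix $x$ with $H_x(\Pi)<1/l$.

Let $\mu^N$ be the empirical measure of $N$ independent draws from $\Pi$. The law of large numbers and bounded convergence give $\mathbb EH_x(\mu^N)\to H_x(\Pi)$. So some $\mu$ with finitely many atoms has $H_x(\mu)<1/l$. The value of $\ell$ at an atom is the almost sure limit of its values at the truncations of that atom. We may therefore assume that the support $F$ of $\mu$ lies in $\Theta_{\rm fin}$.

Take independent standard Gumbel variables $(\Gamma_u)_{u\in F}$ and set $\mathrm{pen}(u):=-(\log\mu\{u\}+\Gamma_u)/x$. This penalty does not depend on $n$. The output $\widetilde\theta^{\,n}$ maximises $x\sqrt n\,\ell(u)+\log\mu\{u\}+\Gamma_u$, so its law given $Y$ is $\mu_{x\sqrt n}(\cdot|Y)$.

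By Fubini's theorem, some realisation of $\Gamma$ gives a penalised rule with

$$\sum_{n\le l}\mathbb E^n_0\big(1\wedge\|\widetilde\theta^{\,n}-\widehat\theta^n\|\big)<1/l .\qquad∎$$

## D Proof of COROLLARY 3.1

Put $\tau:=\sqrt{3/n}$. When $|Y_j|<\tau$ for all $3\le j\le G_n$, we have almost surely

$$\lambda\overline\theta^{\widehat m}=\big(Y_1,\;Y_2\mathbb 1_{|Y_2|>\tau},\;0,\dots\big).\tag{D.1}$$

*One level, $\sum\lambda_j^2=\infty$.* Let $\mathrm{pen}(u):=\frac3{2\sqrt n}\min\{m\ge1:u\in\Theta_m\}$. On $\Theta_{G_n}$, the function $\ell-\mathrm{pen}/\sqrt n$ is upper semicontinuous, tends to $-\infty$ at infinity, and has the unique maximiser $\overline\theta^{\widehat m}$. Its maximum is approached by rational points of $\Theta_{\widehat m}$. So the maximisers over finite sets increasing to the rational points of $\Theta_{G_n}$ converge to $\overline\theta^{\widehat m}$, and THEOREM 3.1(ii) applies.

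*One level, $\sum\lambda_j^2<\infty$.* By (D.1), the closed set $S$ of THEOREM 3.1(i) would contain every $u\in\Theta_2$ with $\lambda_2u_2=\tau$. With positive probability, (D.1) holds and $\tau/2<Y_2<\tau$. The point $(Y_1/\lambda_1,\tau/\lambda_2,0,\dots)$ of $S$ then has a larger likelihood than $\overline\theta^{\widehat m}$, which is a contradiction.

*Two levels $n<n'$.* Suppose that the family is attainable. Put $k:=\sqrt n$, $k':=\sqrt{n'}$ and $\tau':=\sqrt{3/n'}$.

By Fubini's theorem, we can fix a real $y_1$ and a sequence $\xi$, with $\xi_1=\xi_2=0$ and $\xi_j^2<3$ for $j\le G_{n'}$, which have the following property. For almost every $s$ and for $\nu\in\{k,k'\}$, the point $(y_1,s,0,\dots)+\xi/\nu$ lies in $\mathcal Y$, and the limit there is given by (D.1) at level $\nu^2$.

We apply LEMMA 3.1 to a cycle of such pairs $(s,\nu)$. At the limits concerned, $f(\theta)=\frac\nu2(\lambda_2\theta_2-s)^2$. Write $\tau_\pm$ for admissible values just above and below $\tau$, and likewise $\tau'_\pm$. Take the cycle

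$$(\tau_+,k),\ (\tau_-,k),\ (\tau'_-,k'),\ (\tau'_+,k'),\ \dots,\ (\tau_+,k'),$$

where the dots stand for small increasing steps in $s$. Such a step, of length $\delta$, contributes $k'\delta^2/2$.

As the mesh and the offsets tend to zero, only the contribution of the second step remains. It tends to

$$\tfrac12\big(k'\tau'^2-k\tau^2\big)=\tfrac32\big(1/k'-1/k\big)<0,$$

which contradicts LEMMA 3.1. ∎

## E Proof of THEOREM 4.1

### E.1 Proof of the upper bound

Let $\mathrm{pen}(u):=\sum_k\kappa_k\|\lambda u\|_{J_k}$. Block by block, $\check\theta^n$ is the unique maximiser of $\ell-\mathrm{pen}/\sqrt n$ on $\Theta_{\rm fin}$. On each $\Theta_m$ this function is continuous and tends to $-\infty$ at infinity. So, on the event $\{\check\theta^n\in\Theta_m\}$, its maximisers over finite sets increasing to the rational points of $\Theta_m$ converge to $\check\theta^n$.

The probability of this event tends to 1 as $m\to\infty$. A diagonal choice therefore gives penalised rules converging to $\check\theta^n$ for every $n$, and THEOREM 3.1(ii) provides the prior.

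The risk bounds follow from PROPOSITION 2.1. Indeed $n\mathcal O_n\ge\Lambda_1$. Moreover $n\mathcal O_n\ge n\mathfrak b_m\wedge V_m$ for every $m$, so $n\mathcal O_n\to\infty$ when $\theta^\circ\notin\Theta_{\rm fin}$. ∎

### E.2 A constrained risk inequality

The next result says that a small risk at one point forces a large risk nearby. It is in the spirit of BROWN AND LOW (1996), but it is specific to self-informative limits.

**PROPOSITION E.1** Let $\Pi$ be convergent, $m\ge1$, $C\ge1$ and $C_0,\rho>0$. Suppose that, for all large $n$,

$$n\,\mathbb E_0^n\|\lambda\widehat\theta\|^2\le C_0\qquad\text{and}\qquad\sup_{h\in\Theta_m,\ \|h\|\le\rho}n\,\mathcal R_n(h)\le CV_m .$$

Then $\sqrt{C-1}\ge1-\sqrt{C_0\Lambda_m/V_m}$.

*Proof.* Let $\xi$ be a standard Gaussian sequence, and fix $B,\tau>0$. Define

$$\Omega:=\Big\{\sum_{j\le m}\xi_j^2\le B^2\Big\},\qquad p:=\mathbb P(\Omega),\qquad q:=\mathbb E[\xi_1^2\mathbb 1_\Omega],$$
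$$w:=(\Lambda_j\xi_j\mathbb 1_{j\le m})_j,\qquad z:=(\xi_j/\lambda_j)_{j\le m}.$$

Then $\mathbb E\|z\|^2=V_m$, $\mathbb E[\|z\|^2\mathbb 1_\Omega]=qV_m$ and $\mathbb E\|w\|^2\le\Lambda_mV_m$.

Take integers $K>k\ge2$, with $k$ so large that the hypotheses hold for $n\ge k^2$ and $\sqrt{\Lambda_m}B(\tau\Lambda_m+3)\le k\rho$. Put $T:=\tau/k$. For $s\in[0,T]$, let

$$y^s:=sw+\xi/K,\qquad\Delta^s:=K\big(\widehat\theta_j(y^s)-y_j^s/\lambda_j\big)_{j\le m}.$$

*Step 1.* We show that

$$\mathbb E\big[\|\Delta^s\|^2\mathbb 1_\Omega\big]^{1/2}\le\sqrt{V_m}\Big(\sqrt{C/p-q}+\frac2{1+Ks\Lambda_1}\Big).\tag{E.1}$$

For $j\le m$, let $\alpha_j:=(1+Ks\Lambda_j)^{-1}\le\alpha_1$, so that $y^s_j=\xi_j/(K\alpha_j)$. Let $\zeta$ be an independent copy of $\xi$, and let $\Omega'$ be the event $\Omega$ for $\zeta$. For $j\le m$, set

$$\xi_j':=\alpha_j\xi_j+\sqrt{1-\alpha_j^2}\,\zeta_j,\qquad h_j:=(y_j^s-\xi'_j/K)/\lambda_j .$$

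For $j>m$, set $\xi_j':=\xi_j$ and $h_j:=0$.

The sequence $\xi'$ is standard Gaussian. It is jointly Gaussian with $h$ and uncorrelated with it, hence independent of it. So, given $h$, the sequence $y^s=\lambda h+\xi'/K$ has law $\mathbb P_h^{K^2}$. On $\Omega\cap\Omega'$ we have $\|h\|\le\rho$, by the choice of $k$. For $j\le m$,

$$K\big(\widehat\theta_j(y^s)-h_j\big)=\Delta_j^s+\alpha_jz_j+\sqrt{1-\alpha_j^2}\,\zeta_j/\lambda_j .$$

We integrate first in $\zeta$. The cross term vanishes because $\Omega'$ is symmetric, and we obtain

$$CV_m\ge\mathbb E\big[K^2\|\widehat\theta(y^s)-h\|^2\mathbb 1_{\Omega\cap\Omega'}\big]\ge p\,\mathbb E\big[\|\Delta^s+\alpha z\|^2\mathbb 1_\Omega\big]+pq(1-\alpha_1^2)V_m .$$

Thus $\mathbb E[\|\Delta^s+\alpha z\|^2\mathbb 1_\Omega]\le V_m(C/p-q+\alpha_1^2)$, and Minkowski's inequality gives (E.1).

*Step 2.* Let $\delta:=T/M$, with $M$ an integer. We apply LEMMA 3.1, for each realisation of $\xi$, to the cycle

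$$(0,k),\ (0,k+1),\ \dots,\ (0,K),\ (\delta w,K),\ (2\delta w,K),\ \dots,\ (Tw,K).$$

The data at each vertex have a law equivalent to some $\mathbb P^n_0$, so they belong to $\mathcal Y$ almost surely. There are three kinds of steps.

- The step from $(0,i)$ to $(0,i+1)$ contributes $\frac12\|\lambda\widehat\theta(\xi/i)\|^2$. The expectations of these terms add up to at most $\sum_{i\ge k}C_0/(2i^2)\le C_0/(2(k-1))$.
- The step from $(sw,K)$ to $((s+\delta)w,K)$ contributes
$$-K\delta\langle w,\lambda\widehat\theta(y^s)-sw\rangle+\tfrac K2\delta^2\|w\|^2=-\delta\langle z,\Delta^s\rangle-\delta\|z\|^2+\tfrac K2\delta^2\|w\|^2 .$$
- The closing step contributes at most
$$\sup_{g\in\Theta}\Big\{\tfrac k2\|g\|^2-\tfrac K2\|g-Tw\|^2\Big\}=\frac{kK}{2(K-k)}T^2\|w\|^2 .$$

Multiply the sum by $\mathbb 1_\Omega$ and take expectations. Use the Cauchy–Schwarz inequality with (E.1), and let $M\to\infty$. This gives

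$$0\le\frac{C_0}{2(k-1)}+V_m\int_0^T\Big(\sqrt{C/p-q}-q+\frac2{1+Ks\Lambda_1}\Big)ds+\frac{kK}{2(K-k)}T^2\Lambda_mV_m .$$

Let $K\to\infty$. Then multiply by $k$ and let $k\to\infty$. Finally let $B\to\infty$, so that $p,q\to1$. We get

$$\tau V_m\big(1-\sqrt{C-1}\big)\le\tfrac12\big(C_0+\tau^2\Lambda_mV_m\big).$$

The choice $\tau^2=C_0/(\Lambda_mV_m)$ gives the result. ∎

### E.3 Proof of the lower bound

For a rational $C\in(1,2)$ and $N\ge1$, let

$$\mathcal A_{C,N}:=\{\theta:\ \mathcal R_n(\theta)\le C\,\mathcal O_n(\theta)\ \text{for all }n\ge N\}.$$

These countably many sets cover $\{\limsup_n\mathcal R_n/\mathcal O_n<2\}$. By Fatou's lemma, $\mathcal R_n(\theta)=\mathbb E_0^n[\|\widehat\theta-\theta\|^2e^{n\ell(\theta)}]$ is lower semicontinuous, while $\mathcal O_n^{1/2}$ is 1-Lipschitz. So each $\mathcal A_{C,N}$ is closed, and it suffices to show that its interior is empty.

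Otherwise it contains a closed ball of radius $\rho>0$ centred at a point $\theta^*$ of some $\Theta_{m_0}$. For $n\ge N$ and $m\ge m_0$, we then have

$$n\mathcal R_n(\theta^*)\le CV_{m_0},\qquad n\mathcal R_n(\theta^*+h)\le CV_m\quad\text{for }h\in\Theta_m,\ \|h\|\le\rho .$$

The prior translated by $-\theta^*$ is convergent, with limit $y\mapsto\widehat\theta(y+\lambda\theta^*)-\theta^*$. PROPOSITION E.1 applies to it with $C_0=\lambda_1^2CV_{m_0}$, for every $m\ge m_0$. Since $\Lambda_m/V_m\to0$, we obtain $C\ge2$, which is a contradiction. ∎

## F Proof of THEOREM 4.2

By THEOREM 3.1(i), the limit of a convergent prior maximises $\ell$ over a closed set $S$ which does not depend on $n$.

(i) A local maximiser $\theta$ of $\ell$ in $\Theta$ would satisfy $\lambda\theta=Y$, whereas $Y\notin\Theta$ almost surely. Hence $\widehat\theta$ lies in the boundary $\partial S$, which is closed and nowhere dense. For $\theta^\circ\notin\partial S$, take $d(\theta^\circ):=\mathrm{dist}(\theta^\circ,\partial S)$.

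(ii) Consistency implies $\Theta_{\mathfrak a}(r)\subset S$. For any $h\in\Theta$,

$$\ell(\theta^\circ+h)-\ell(\theta^\circ)=\sum_j\Big(\frac{\lambda_jh_j\xi_j}{\sqrt n}-\frac{\lambda_j^2h_j^2}2\Big).\tag{F.1}$$

Let $m:=\lfloor\gamma n^{1/(2\beta+2a+1)}\rfloor$ and $h_j:=\mathbb 1_{j\le2m}\,\xi_j/(\sqrt n\lambda_j)$. Then

$$\|h\|_{\mathfrak a}^2\le n^{-1}\Lambda_{2m}(2m)^{2\beta}\sum_{j\le2m}\xi_j^2 .$$

For $\gamma>0$ small enough, $\theta^\circ+h\in S$ with probability tending to one. On this event $\ell(\widehat\theta)\ge\ell(\theta^\circ+h)$. Each summand of (F.1) is at most $\xi_j^2/(2n)$, so with $X:=\sum_{j>m}\lambda_j^2\xi_j^2$,

$$\frac1{2n}\sum_{j\le2m}\xi_j^2\le\ell(\widehat\theta)-\ell(\theta^\circ)\le\frac1{2n}\sum_{j\le m}\xi_j^2+\|\widehat\theta-\theta^\circ\|\sqrt{X/n}.$$

The variable $X$ has mean of order $m^{1-2a}$ and variance $O(m^{1-4a})$, so $X/\mathbb EX\to1$ in probability. With probability tending to one, therefore,

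$$\|\widehat\theta-\theta^\circ\|^2\ge\frac1{4nX}\Big(\sum_{m<j\le2m}\xi_j^2\Big)^2\ge c'\,\frac{m^{2a+1}}n\ge c^\circ\Psi_n^\star .$$

(iii) The ellipsoid is compact, so $\ell$ has a maximiser on it, which is attainable by THEOREM 3.1(i). Put $h:=\widehat\theta-\theta^\circ$ and $m:=\lceil n^{1/(2\beta+2a+1)}\rceil$. The quantity (F.1) is non-negative and $\|h\|_{\mathfrak a}\le2r$, so

$$\tfrac12\|\lambda h\|^2\le\frac{\|\lambda h\|}{\sqrt n}\Big(\sum_{j\le m}\xi_j^2\Big)^{1/2}+\frac{2r}{\sqrt n}\Big(\sum_{j>m}\mathfrak a_j\lambda_j^2\xi_j^2\Big)^{1/2}.$$

The last term is $O_{\mathbb P}(m/n)$. Hence $\|\lambda h\|^2=O_{\mathbb P}(m/n)$ uniformly in $\theta^\circ$, and

$$\|h\|^2\le\Lambda_m\|\lambda h\|^2+4r^2\mathfrak a_m=O_{\mathbb P}(\Psi_n^\star).\qquad∎$$

## References

BELLEC, P. C. (2017). Optimistic lower bounds for convex regularized least-squares. arXiv:1703.01332.

BROWN, L. D. and LOW, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.*, 24:2524–2535.

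BUNKE, O. and JOHANNES, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics*, 39:483–502.

CAVALIER, L., GOLUBEV, G. K., PICARD, D. and TSYBAKOV, A. B. (2002). Oracle inequalities for inverse problems. *Ann. Statist.*, 30:843–874.

CAVALIER, L. and TSYBAKOV, A. B. (2002). Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields*, 123:323–354.

CELENTANO, M. and MONTANARI, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 50:170–196.

DONOHO, D., JOHNSTONE, I. and MONTANARI, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory*, 59:3396–3433.

GAO, C. and ZHOU, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.*, 44:318–345.

HWANG, C.-R. (1980). Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.*, 8:1177–1182.

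ITÔ, K. and NISIO, M. (1968). On the oscillation functions of Gaussian processes. *Math. Scand.*, 22:209–223.

JOHANNES, J. and LOIZEAU, X. Adaptive Bayesian estimation and self informative limit in indirect Gaussian sequence space models. Manuscript.

JOHANNES, J., SIMONI, A. and SCHENK, R. (2016). Adaptive Bayesian estimation in indirect Gaussian sequence space models. arXiv:1502.00184.

KNAPIK, B. T., SZABÓ, B. T., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Related Fields*, 164:771–813.

LELE, S. R., DENNIS, B. and LUTSCHER, F. (2007). Data cloning: easy maximum likelihood estimation for complex ecological models using Bayesian Markov chain Monte Carlo methods. *Ecology Letters*, 10:551–563.

PAPANDREOU, G. and YUILLE, A. L. (2011). Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. *Proc. ICCV*, 193–200.

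ROCKAFELLAR, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 17:497–510.

YUAN, M. and LIN, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B*, 68:49–67.
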